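# Directional Adversarial Training beyond MixUp: An Optimal Separation in Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Archambault, Mao, Guo and Zhang showed that MixUp is a special case of directional adversarial training (DAT), and that the whole DAT family corresponds to Untied MixUp. We determine how much robustness the larger family adds on a standard problem with $k$ orthogonal clusters. The learners are kernel models with the squared loss, including the neural tangent kernels of bias-free ReLU networks of every depth. For every MixUp policy and every weight decay, perturbations of size $O(1/\sqrt k)$ bring the robust test accuracy down to about one half, even if each training pair has its own policy. In contrast, DAT with one fixed step and an explicit weight decay has robust test accuracy 1 at radius $1/\sqrt2-\varepsilon$. No classifier can improve the constant $1/\sqrt2$. For dot-product kernels without weight decay, we also show that Untied MixUp with a polynomial weighting function $\gamma$ has robust radius of order $1/(1+\gamma'(0)\sqrt k)$.

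## 1 Introduction

MixUp [16] trains a model on convex combinations of examples, using the same weight for inputs and labels. Archambault et al. [1] interpret it through DAT, which moves an example towards a random second example and leaves the label unchanged. They prove that MixUp corresponds to a subclass of DAT. The full class corresponds to Untied MixUp, in which the label weight is an arbitrary function of the input weight.

Their evidence that the larger class is useful is experimental, with gains of at most half a percentage point in test error. They close by suggesting that each training pair should have its own policy. This leaves two questions.

1. How much better can DAT be than the best MixUp scheme, measured by the robustness that adversarial training is meant to provide?
2. Can individualized policies close the gap if the labels remain tied?

Earlier comparisons do not settle these questions. Zhang et al. [17] relate second-order approximations of the MixUp loss and the adversarial loss. Chidambaram et al. [4] construct data on which MixUp fails to fit the training labels. Hanselle et al. [6] show that MixUp is redundant in linear least squares. The closest work is that of Sohn et al. [13], who show on low-dimensional examples that nonlinear relabeling can give a larger margin than linear labeling. To our knowledge, no earlier result separates an untied scheme from *all* MixUp policies by an unbounded factor.

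We prove such a separation on clustered data of the kind studied by Vardi et al. [15] and Frei et al. [5]. They showed that ordinary training of two-layer ReLU networks loses a factor $\sqrt k$ in robust radius, and our lower bound uses their attack direction. Li et al. [9] recover the optimal order by supplying cluster labels. Min and Vidal [10, 11] identify the optimal radius $1/\sqrt2$ and attain it by changing the activation function. We use their observation that sums of powers of the cluster coordinates are robust. These works concern feature learning with other losses, so their theorems and ours do not imply one another.

Our answer to Question 1 is a factor of order $\sqrt k$, with DAT reaching the best radius possible for any classifier. It needs no cluster labels, no change of model and no inner maximization. Our answer to Question 2 is negative.

Proofs are collected in the Supplementary Materials.

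## 2 Directional Adversarial Training beyond MixUp

### 2.1 Classification Problem and Models

**Data.** Let $k\ge4$ be even, $d\ge2k$ and $\sigma\in[0,1]$. Cluster $c\in\{1,\dots,k\}$ has center $e_c\in\mathbb R^d$ and label $t_c\in\{\pm1\}$, with $\sum_ct_c=0$. A test example is
$$X=e_c+\sigma\xi,\qquad Y=t_c,$$
where $c$ is uniform and $\xi$ is independent and uniform on the unit sphere of the last $d-k$ coordinates. The noise may thus be as long as the signal.

The training set has $m$ examples from each cluster. We write them as $x_i=e_{c(i)}+\sigma\xi_i$ and $y_i=t_{c(i)}$, for $i\le N=mk$. Let
$$\eta:=\max_{i\ne j}|\xi_i\cdot\xi_j|.$$
We fix the training set and assume throughout that $\eta\le1/k$. The spherical cap bound [2] gives $\Pr[\eta>\eta_0]\le N^2e^{-(d-k)\eta_0^2/2}$. Hence $\eta=O(1/k)$ with high probability once $d$ is of order $k^2\log N$.

For $r\in[0,1]$, the *robust test accuracy* of $f$ is
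$$\mathrm{Acc}_r(f):=\Pr\big[Yf(X+\delta)>0\text{ for all }\|\delta\|\le r\big].$$
The following ceiling is the analogue of the one in [11].

**Lemma 1.** *Every $f$ has $\mathrm{Acc}_r(f)\le1/2$ for $r\ge1/\sqrt2$.*

**Models.** Let $h(s)=\sum_{n\ge0}a_ns^n$, where all $a_n\ge0$, $a_1,a_2>0$ and $h(1)<\infty$. Let either $w(x)=\|x\|$ or $w(x)\equiv3$. The model is $f_W(x)=\langle W,\Phi(x)\rangle$, where $\Phi=(\Phi_n)_{n\ge0}$ and
$$\Phi_n(x)=\sqrt{a_n}\,w(x)^{1-n}x^{\otimes n}.$$
Its kernel is
$$\kappa(x,z)=w(x)w(z)\,h\!\left(\frac{x\cdot z}{w(x)w(z)}\right).$$
Subscripts such as $f_1$, $f_{\ge2}$ and $\kappa_{\ge2}$ select blocks by the degree $n$. In particular, $f_1$ is linear. The two choices of $w$ give two families.

*Dot-product models* ($w\equiv3$). These include $e^{x\cdot z}$ and $(1+x\cdot z)^q$ for integers $q\ge2$. The number 3 only serves to exceed the norm of every input considered.

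*Homogeneous models* ($w(x)=\|x\|$, with $\Phi(0)=0$). These include the neural tangent kernel of a fully connected bias-free ReLU network with $L\ge1$ hidden layers [8, 3]. For that kernel $h=\Theta_L$, where $\Sigma_0(s)=\Theta_0(s)=s$ and
$$\Sigma_l=g_1(\Sigma_{l-1}),\qquad \Theta_l=\Sigma_l+\Theta_{l-1}\,g_0(\Sigma_{l-1}),$$
with $g_0(s)=\frac12+\frac1\pi\arcsin s$ and $g_1(s)=\frac1\pi+\int_0^sg_0$. Both functions have nonnegative Taylor coefficients, and the conditions on $h$ follow by induction.

**Training.** Write $\bar\lambda=1-\lambda$. A scheme draws a pair of indices $(I,J)$ from a distribution $Q$, which is uniform unless stated otherwise. It then draws $\Lambda\in[0,1]$ from its policy and forms $Z=\Lambda x_I+\bar\Lambda x_J$. As in [1], the target is
$$\tilde Y=\begin{cases}\Lambda y_I+\bar\Lambda y_J&\text{in MixUp},\\ y_I&\text{in DAT},\\ \gamma(\Lambda)y_I+(1-\gamma(\Lambda))y_J&\text{in Untied MixUp}.\end{cases}$$
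The *trained model* minimizes
$$\mathbb E\,(f_W(Z)-\tilde Y)^2+\rho\|W\|^2,\tag{1}$$
where $\rho\ge0$ is the weight decay. For $\rho=0$ we take the minimizer of least norm.

The loss $(F-z)^2$ differs from the target-affine loss $F^2-2Fz+1$ by a term that does not involve the model. It therefore falls within the framework of [1].

### 2.2 MixUp

We allow MixUp more freedom than usual. In an *individualized MixUp scheme*, each pair $(i,j)$ has its own arbitrary policy for $\Lambda$. The distribution $Q$ is also arbitrary, subject to two conditions:

- Each marginal gives mass at most $2/N$ to every index.
- Each of the events $y_I=y_J=1$ and $y_I=y_J=-1$ has probability at least $1/8$.

Other constants would serve equally well. All choices may depend on the whole training set and on the cluster identities.

The definition includes ordinary training ($\Lambda\equiv1$) and standard MixUp with any policy. It also includes the empirical loss of any finite sequence of mixed examples whose pair frequencies satisfy the two conditions.

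**Theorem 1.** *There is a constant $C$, depending only on the model, with the following property. For every individualized MixUp scheme and every $\rho\ge0$, the trained model $f$ satisfies*
$$\mathrm{Acc}_r(f)\le\frac12+\frac{C}{kr^2}\qquad\text{for all }0<r\le k^{-1/4}.$$

Thus, once $r\sqrt k$ is large, no MixUp scheme is appreciably better than a constant classifier. The order $1/\sqrt k$ is sharp for every model. When $\sigma=0$, ordinary training has robust accuracy 1 at every radius below $1/\sqrt k$.

The attack always uses the unit direction
$$v:=k^{-1/2}\sum_ct_ce_c.$$
Every tied target equals $\sqrt k\,v\cdot Z$, whatever the policy. We show that the trained weights must correlate with this linear function, whose slope is $\sqrt k$.

### 2.3 Directional Adversarial Training (DAT)

Now consider the simplest DAT policy, $\Lambda\equiv\lambda$ with $\frac12<\lambda<1$. Its inputs are exactly those of MixUp with the same policy, and only the labels differ.

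Let $R=3$ for a dot-product model and $R=\sqrt{(\lambda^2+\bar\lambda^2)(1+\sigma^2)}$ for a homogeneous model. Define
$$g(s):=\sum_{n\ge2}a_nR^{2-2n}\Big(1+\frac{(1+\sigma^2)^n-1}{m}\Big)s^n,$$
$$\psi(s):=\frac{g(\lambda s)}{\lambda}-\frac{g(\bar\lambda s)}{\bar\lambda},\qquad\theta:=\bar\lambda\,\psi(\bar\lambda).\tag{2}$$
Since $\lambda>\bar\lambda$, the series $\psi$ has nonnegative coefficients and $\theta>0$.

**Theorem 2.** *Fix a model, $\lambda\in(\frac12,1)$ and $\varepsilon\in(0,1/\sqrt2)$. There is a constant $C_1$, depending only on these, with the following property. Suppose that*
$$k,m\ge C_1,\qquad\eta\le\frac1{C_1k},\qquad|k\rho-\theta|\le\frac1{C_1\sqrt k}.$$
*Then the model $f$ trained by DAT with $\Lambda\equiv\lambda$ satisfies*
$$Yf(X+\delta)\ge1/C_1$$
*for every possible test example $(X,Y)$ and every $\|\delta\|\le1/\sqrt2-\varepsilon$. In particular, $\mathrm{Acc}_{1/\sqrt2-\varepsilon}(f)=1$.*

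The conditions on the data hold with high probability for $N=O(k)$ examples in dimension $d=O(k^2\log k)$. Theorem 1 applies to the same data and the same model. DAT therefore improves on all of MixUp by a factor of order $\sqrt k$.

By Lemma 1, no method can improve the radius of DAT here by more than $\varepsilon$. This includes individualized untied policies and min-max adversarial training.

### 2.4 Untied MixUp

Theorem 2 requires an accurately chosen weight decay. For dot-product models, a suitable weighting function gives the same order of improvement with no tuning.

Call $\gamma:[0,1]\to[0,1]$ *admissible* if it is a polynomial of some degree $q$ such that $\gamma(0)=0$, $\gamma(\lambda)+\gamma(\bar\lambda)=1$, and $a_1,\dots,a_q>0$. The symmetry condition holds for every weighting function produced by the map $\mathbb U$ of [1].

**Theorem 3.** *Fix a dot-product model and an admissible $\gamma$. There is a constant $C_2$, depending only on these, with the following property. Let $m\ge k$, $\eta\le k^{-2}$ and $\rho=0$, and let the mixing policy have support $[0,1]$. Put*
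$$r_\gamma:=\frac1{1+\gamma'(0)\sqrt k}.$$
*Then the model $f$ trained by Untied MixUp satisfies*
$$\mathrm{Acc}_{r_\gamma/C_2}(f)\ge1-\frac{C_2}k,\qquad\text{and}\qquad\mathrm{Acc}_{C_2r_\gamma}(f)\le\frac{C_2}k\quad\text{if }C_2r_\gamma\le1.$$

The order of the radius therefore depends only on the slope $\gamma'(0)$, and not on the mixing policy. MixUp has slope 1 and radius $\Theta(1/\sqrt k)$. The choice
$$\gamma(\lambda)=3\lambda^2-2\lambda^3$$
has slope 0 and radius $\Theta(1)$ for every dot-product model with $a_3>0$.

With a uniform mixing policy, the map $\mathbb D_{\rm u}$ of [1] sends these two schemes to the DAT policies $\mathrm B(2,1)$ and $\frac12\mathrm B(3,2)+\frac12\mathrm B(4,1)$, respectively. Here $\mathrm B$ denotes the Beta distribution.

## 3 An Example

The mechanism behind Theorem 2 can be seen by hand. Take $\kappa(x,z)=1+x\cdot z+(x\cdot z)^2$, $\sigma=0$ and $\lambda=2/3$. Then $\psi(s)=s^2/3$, and (2) prescribes $\rho=1/(81k)$.

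Write $s_c=x\cdot e_c$. The proof shows that on bounded sets the trained model is within $O(k^{-1/2})$ of
$$f^*(x)=2\sum_ct_cs_c^2-\frac4k\Big(\sum_ct_cs_c\Big)\Big(\sum_cs_c\Big).$$
This function has no linear term, although a linear function fits the original labels exactly.

To see why, consider a mixture of two different clusters. Up to $O(1/k)$, the function $f^*$ predicts $(8y_I+2y_J)/9$. Its residual against the DAT target $y_I$ is $(y_I-2y_J)/9$. The steep linear function $\sqrt k\,v\cdot x$ takes the value $(2y_I+y_J)/3$, which is uncorrelated with this residual. To leading order, the loss gains nothing from that function. Under MixUp, the same function is the target itself.

## 4 Concluding Remarks

On orthogonal clusters, the members of the DAT family outside MixUp account for the entire gap between ordinary training and optimal robustness. Individualizing tied policies gains at most a constant factor in radius, while untying gains a factor of order $\sqrt k$.

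Our results concern robust accuracy, fixed features and the squared loss. We make no claim about clean test error, softmax cross-entropy or networks that learn their features. Whether comparable separations hold in those settings remains open.

## Supplementary Materials

The letter $C$ denotes a positive constant that may change between occurrences. These constants, and those in $O(\cdot)$, depend only on the model, on $\lambda$ in Theorem 2, and on $\gamma$ in Theorem 3. Any further dependence is shown by a subscript.

### Proof of Lemma 1

Match each positive cluster $c$ with a distinct negative cluster $c'$. For every $\xi$, the points $e_c+\sigma\xi$ and $e_{c'}+\sigma\xi$ are at distance $1/\sqrt2$ from their midpoint. At most one of them is robustly classified. Average over the matched pairs and over $\xi$. ∎

### Second-Moment Estimates

Let $\Omega=\{x:\frac14\le\|x\|\le\frac52\}$. This set contains all mixed points and all points within $1/\sqrt2$ of a test point. Since $|x\cdot z|\le w(x)w(z)$, we have for $x,z\in\Omega$ and $n\ge2$
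$$|\kappa_n(x,z)|\le16a_n(x\cdot z)^2,\qquad|\kappa_{\ge2}(x,z)|\le C(x\cdot z)^2.\tag{3}$$

The Gram matrix of the $\xi_i$ has norm at most $1+N\eta$. Hence, for uniform $I$,
$$\big\|\mathbb E\,\xi_I\xi_I^{\top}\big\|\le\frac1N+\eta,\qquad\big\|\mathbb E\,x_Ix_I^\top\big\|\le\frac6k.\tag{4}$$
For every vector $x$ we have $(x\cdot Z)^2\le(x\cdot x_I)^2+(x\cdot x_J)^2$. Also $d-k\ge k$. Every scheme considered, and the test point $X$, therefore satisfy
$$\|\mathbb E\,ZZ^\top\|\le24/k,\qquad\|\mathbb E\,XX^\top\|\le1/k.\tag{5}$$

The next lemma is a form of Schur's test [7].

**Lemma 2.** *Let $V$ be a random vector in $\Omega$ and let $f=f_W$.*

*(a) If $\mathbb E(x\cdot V)^2\le\mu$ for every $x$ in the support of $V$, then $\mathbb Ef_{\ge2}(V)^2\le C\mu\|W_{\ge2}\|^2$.*

*(b) If $\|\mathbb EVV^\top\|\le\mu$, then $\mathbb Ef_{\ge1}(V)^2\le C\mu\|W_{\ge1}\|^2$.*

*Proof.* Put $F=f_{\ge2}(V)$ and let $(V',F')$ be an independent copy of $(V,F)$. Use Cauchy–Schwarz, the inequality $|FF'|\le(F^2+F'^2)/2$, and (3):
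$$\begin{aligned}(\mathbb EF^2)^2&=\langle W_{\ge2},\mathbb E[F\Phi_{\ge2}(V)]\rangle^2\le\|W_{\ge2}\|^2\,\mathbb E[FF'\kappa_{\ge2}(V,V')]\\&\le\|W_{\ge2}\|^2\,\mathbb E\big[F^2|\kappa_{\ge2}(V,V')|\big]\le C\mu\|W_{\ge2}\|^2\,\mathbb EF^2.\end{aligned}$$
This proves (a). Part (b) follows from (a) and $\mathbb Ef_1(V)^2\le a_1\mu\|W_1\|^2$. ∎

### Proof of Theorem 1

**Step 1: the trained weights have a large component along $v$.** Suppose first that $\rho>0$. Write $W=(b,G)$, where $b=W_0$ and $G=W_{\ge1}$.

Let $G^\circ$ have degree-one block $\sqrt{k/a_1}\,v$ and all other blocks zero. Since $\sqrt k\,v\cdot x_i=y_i$ and the labels are tied,
$$\tilde Y=\sqrt k\,v\cdot Z=\langle G^\circ,\Phi_{\ge1}(Z)\rangle.$$
Eliminating $b$ from (1) leads to the nonnegative quadratic form
$$\langle U,TU\rangle:=\min_{b\in\mathbb R}\Big\{\mathbb E\big(b\sqrt{a_0}\,w(Z)+\langle U,\Phi_{\ge1}(Z)\rangle\big)^2+\rho b^2\Big\}.$$
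Taking $b=0$ and using (5) and Lemma 2(b) gives $\|T\|\le\tau$, where $\tau:=C/k$.

Moreover, $\langle G^\circ,TG^\circ\rangle\ge1/8$. Indeed, $b\sqrt{a_0}\,w(Z)$ never changes sign, while $\tilde Y$ takes each of the values $\pm1$ with probability at least $1/8$.

The trained $G$ minimizes $\langle G-G^\circ,T(G-G^\circ)\rangle+\rho\|G\|^2$. Thus $G=MG^\circ$, where $M=T(T+\rho)^{-1}$. The spectrum of $T$ lies in $[0,\tau]$, so
$$M\succeq\frac{T}{\tau+\rho},\qquad M^2\preceq\frac{\tau}{\tau+\rho}M.$$
With $S:=\langle G,G^\circ\rangle$, these inequalities give
$$S\ge\frac1{8(\tau+\rho)},\qquad\|G\|^2\le\frac{\tau S}{\tau+\rho}\le8\tau S^2.$$
Since $f_1(v)=a_1S/\sqrt k$, we conclude that
$$G\ne0,\qquad f_1(v)\ge\|G\|/C.\tag{6}$$

For $\rho=0$ a minimizer exists, because $(0,G^\circ)$ has zero loss. The minimizer of least norm is then the norm limit of the penalized minimizers as $\rho\downarrow0$ [12]. The bounds on $S$ and $\|G\|$ pass to this limit, so (6) still holds.

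**Step 2: the attack.** Let $\varsigma=1$ if $b\ge0$ and $\varsigma=-1$ otherwise. Put $V=X+\varsigma rv$. Since $r\le k^{-1/4}\le1/\sqrt2$, we have $V\in\Omega$.

Every $x$ in the support of $V$ satisfies $|v\cdot x|\le k^{-1/2}+r\le2k^{-1/4}$. Hence
$$\mathbb E(x\cdot V)^2\le2\,\mathbb E(x\cdot X)^2+2r^2(v\cdot x)^2\le C/k.$$
By Lemma 2(a) and (5),
$$\mathbb E\big(|f_1(X)|+|f_{\ge2}(V)|\big)^2\le C\|G\|^2/k.$$
On the other hand, $\varsigma f_0\ge0$, so (6) gives
$$\varsigma f(V)\ge r\|G\|/C-|f_1(X)|-|f_{\ge2}(V)|.$$
By Markov's inequality, $\varsigma f(V)>0$ except with probability $C/(kr^2)$. Whenever this holds and $Y=-\varsigma$, the perturbed point is misclassified. Since $\Pr[Y=\varsigma]=1/2$, the theorem follows. ∎

**Sharpness.** Let $\sigma=0$, $\Lambda\equiv1$ and $Q$ be uniform. The label vector is an eigenvector of the matrix $(\kappa(e_c,e_{c'}))$ with positive eigenvalue. The trained model is therefore a positive multiple of $\sum_ct_c\kappa(x,e_c)$.

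This is a nonnegative combination of the sums $\sum_ct_c(x\cdot e_c)^n$ for $n\ge1$, with positive weight on $n=1$. Take $x=e_{c_0}+\delta$ with $\|\delta\|<k^{-1/2}$. The sum with $n=1$ equals $t_{c_0}+\sqrt k\,v\cdot\delta$ and has the sign of $t_{c_0}$. None of the others has the opposite sign, by (12) below.

### Proof of Theorem 2

We construct a candidate with no linear part, show that the trained model is close to it, and show that it is robust.

We have $R\in[1/\sqrt2,3]$ and
$$\lambda^2(1+\sigma^2)/R^2\le\lambda^2/(\lambda^2+\bar\lambda^2)<1.\tag{7}$$
Together with $a_2>0$, this gives $1/C\le\psi(\bar\lambda)\le\psi(\lambda)\le C$, uniformly in $m$ and $\sigma$. Define
$$\omega:=\frac{y_I}\lambda-\frac{y_J}{\bar\lambda},\qquad A:=\frac1{\psi(\lambda)+\theta/\lambda},\qquad W^*:=kA\,\mathbb E[\omega\,\Phi_{\ge2}(Z)],$$
and let $f^*=f_{W^*}$. Both $A$ and $\theta$ lie between $1/C$ and $C$. By (3) and (5), $|f^*|\le C$ on $\Omega$.

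Let $B$ be the event $c(I)=c(J)$, which has probability $1/k$. Outside $B$ we have $w(Z)=R+O(1/k)$. The indices are independent and the labels are balanced, so $\mathbb E\omega=0$ and
$$\mathbb E[\omega Z]=\mathbb E[y_Ix_I]-\mathbb E[y_Jx_J]=0,\qquad\mathbb E[\omega\,w(Z)]=O(1/k).\tag{8}$$

**Step 1: the residual of the candidate.** Fix $i,j$ in different clusters and let $z=\lambda x_i+\bar\lambda x_j$. We evaluate
$$f^*(z)/A=k\,\mathbb E[\omega\,\kappa_{\ge2}(z,Z)].$$
Call an index *near* if its cluster is $c(i)$ or $c(j)$.

If neither $I$ nor $J$ is near, then $|z\cdot Z|\le\eta$. By (3), this case contributes $O(k\eta^2)=O(1/k)$. Both indices are near with probability $4/k^2$, which also contributes $O(1/k)$.

Four cases remain, each of probability $k^{-1}(1-2/k)$. Suppose that $c(I)=c(i)$ and $J$ is not near. Then
$$z\cdot Z=\lambda^2(1+\sigma^2\mathbf 1_{I=i})+O(1/k),$$
and both $w(z)$ and $w(Z)$ equal $R+O(1/k)$. By (7), for large $k$ the argument of $h$ stays in a fixed compact subinterval of $(-1,1)$, on which $h$ is Lipschitz.

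Conditionally on this case, $I=i$ with probability $1/m$. The label $y_J$ is independent of $I$ and has mean $-(y_i+y_j)/(k-2)=O(1/k)$. The contribution is therefore $y_i\,g(\lambda^2)/\lambda+O(1/k)$.

The same calculation applies to the other three cases. Up to $O(1/k)$, the contributions are as follows.

| The only near index | Contribution |
|---|---|
| $I$, with $c(I)=c(i)$ | $y_i\,g(\lambda^2)/\lambda$ |
| $J$, with $c(J)=c(i)$ | $-y_i\,g(\lambda\bar\lambda)/\bar\lambda$ |
| $I$, with $c(I)=c(j)$ | $y_j\,g(\lambda\bar\lambda)/\lambda$ |
| $J$, with $c(J)=c(j)$ | $-y_j\,g(\bar\lambda^2)/\bar\lambda$ |

Summing gives $f^*(z)=A(\psi(\lambda)y_i+\psi(\bar\lambda)y_j)+O(1/k)$. By the definitions of $\theta$ and $A$,
$$y_I-f^*(Z)=\theta A\omega+O(1/k)\qquad\text{outside }B.\tag{9}$$

**Step 2: the trained model is close to the candidate.** Let $W$ minimize (1). Put $U=W-W^*$ and $u=f_U$, and define
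$$D^2:=\mathbb E\,u(Z)^2+\rho\|U\|^2,\qquad\Delta:=1/k+|k\rho-\theta|.$$
For $C_1$ large, $\theta/2\le k\rho\le2\theta$.

Optimality of $W$ gives $\mathbb E[(y_I-f_W(Z))u(Z)]=\rho\langle W,U\rangle$. Consequently,
$$\begin{aligned}D^2&=\mathbb E[(y_I-f^*(Z))u(Z)]-k\rho A\,\mathbb E[\omega\,u_{\ge2}(Z)]\\&=\mathbb E[(y_I-f^*(Z)-k\rho A\omega)\,u(Z)]+k\rho A\,\mathbb E[\omega\,u_0(Z)].\end{aligned}\tag{10}$$
The second line uses $\mathbb E[\omega\,u_1(Z)]=0$, which follows from (8).

By Lemma 2(b), $\mathbb E\,u_{\ge1}(Z)^2\le C\|U\|^2/k\le CD^2$. Write $u_0=\beta w$. Since $u_0=u-u_{\ge1}$ and $w(Z)\ge1/\sqrt2$, we get $|\beta|\le CD$.

Conditionally on $B$, each of $I$ and $J$ is still uniform, so the bound (5) on $Z$ holds conditionally too. Lemma 2(b) then gives $\mathbb E[u(Z)^2\mid B]\le CD^2$.

Now consider the last line of (10). The factor multiplying $u(Z)$ is $O(\Delta)$ outside $B$, by (9), and is $O(1)$ on $B$. The final term is $O(|\beta|/k)$, by (8). Thus $D^2\le C\Delta D+CD/k$, and so $D\le C\Delta$. Since $\Phi$ is bounded on $\Omega$,
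$$\sup_\Omega|f_W-f^*|\le C\|U\|\le C\sqrt k\,\Delta\le C\big(k^{-1/2}+1/C_1\big).\tag{11}$$

**Step 3: the shape of the candidate.** Fix $x\in\Omega$ and let $s\in\mathbb R^k$ consist of its first $k$ coordinates. Put $\nu:=1/k+1/m+k\eta\le3/C_1$. We have
$$f^*(x)=A\sum_{n\ge2}a_nw(x)^{1-n}M_n,\qquad M_n:=k\,\mathbb E\big[\omega\,w(Z)^{1-n}(x\cdot Z)^n\big].$$
By (3) and (5), the $n$th term has absolute value at most $Ca_n$.

Write $x\cdot Z=S+\Xi$, where $S=\lambda s_{c(I)}+\bar\lambda s_{c(J)}$ and $\Xi=\sigma x\cdot(\lambda\xi_I+\bar\lambda\xi_J)$. Both are bounded. By convexity and (4),
$$k\,\mathbb ES^2\le C,\qquad k\,\mathbb E[S^2\mid B]\le C,\qquad k\,\mathbb E\,\Xi^2\le C\nu.$$
For $n\ge2$ we have $|(S+\Xi)^n-S^n|\le C_n|\Xi|(|S|+|\Xi|)$. By Cauchy–Schwarz, replacing $x\cdot Z$ by $S$ changes $M_n$ by $O_n(\sqrt\nu)$.

Next, replacing $w(Z)$ by $R$ changes it by $O_n(1/k)$. Indeed, the two differ by $O(1/k)$ outside $B$, and $B$ has probability $1/k$.

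It remains to expand $k\,\mathbb E[\omega S^n]$ by the binomial theorem. The two extreme terms sum to
$$(\lambda^{n-1}-\bar\lambda^{n-1})\sum_ct_cs_c^n.$$
A middle term, with $0<l<n$, has absolute value at most $C_nk^{-1}\sum_c|s_c|^l\sum_c|s_c|^{n-l}$. For $n\ge3$ this is $O_n(k^{-1/2})$, because one of the two exponents is at least 2. For $n=2$ the middle term equals
$$-\frac2k(\lambda-\bar\lambda)\Big(\sum_ct_cs_c\Big)\Big(\sum_cs_c\Big).$$

Let $s_+,s_-\in\mathbb R^{k/2}$ be the restrictions of $s$ to the positive and negative clusters. Let $\Pi$ be the orthogonal projection of $\mathbb R^{k/2}$ that subtracts the mean. We have shown that
$$M_n=R^{1-n}(\lambda^{n-1}-\bar\lambda^{n-1})P_n+O_n(\sqrt\nu),$$
where
$$P_2=\|\Pi s_+\|^2-\|\Pi s_-\|^2,\qquad P_n=\sum_ct_cs_c^n\quad(n\ge3).$$

**Step 4: the candidate is robust.** Let $x$ be within $1/\sqrt2-\varepsilon$ of a test point from cluster $c_0$. By symmetry we may assume $t_{c_0}=1$. Write $s=e_{c_0}+\delta$, where $\|\delta\|\le1/\sqrt2-\varepsilon$.

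Let $p=|\delta_{c_0}|$, and let $p'$ be the norm of the other coordinates of $\delta$. Then $p+p'\le\sqrt2\|\delta\|\le1$. For every $n\ge2$,
$$\sum_ct_cs_c^n\ge(1-p)^n-(p')^n\ge0.\tag{12}$$
For $k\ge5/\varepsilon$, we also have
$$\|\Pi s_+\|-\|\Pi s_-\|\ge\sqrt{1-2/k}-\|\delta_+\|-\|\delta_-\|\ge\sqrt2\,\varepsilon-2/k\ge\varepsilon.$$
Thus $P_2\ge\varepsilon^2$, and $P_n\ge0$ for all $n\ge3$. For every $n_0\ge2$, it follows that
$$f^*(x)\ge\frac{\varepsilon^2}C-C\sum_{n>n_0}a_n-C_{n_0}\sqrt\nu.$$
First choose $n_0$ so that the second term is at most a quarter of the first. Then choose $C_1$ so that the third term and the error in (11) are each at most a quarter of the first. Enlarging $C_1$ if necessary gives $f_W(x)\ge1/C_1$. ∎

**Finitely many mixed pairs.** A standard argument (see [14]) transfers the result to sampled pairs. Let $\widehat W$ minimize the empirical version of (1) over $K$ independent pairs, and let $\widehat T$ be the empirical mean of $\Phi(Z)\otimes\Phi(Z)$.

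Then $(\widehat T+\rho)(\widehat W-W)$ is the average of $K$ independent copies of $(y_I-f_W(Z))\Phi(Z)-\rho W$. This vector has mean zero. Its second moment is at most $C$, because comparison with $W=0$ gives $\mathbb E(y_I-f_W(Z))^2\le1$. Hence $\mathbb E\|\widehat W-W\|^2\le Ck^2/K$, and the robust accuracy remains 1 with probability $1-O_\varepsilon(k^2/K)$.

### Proof of Theorem 3

**Step 1: an exact fit.** Write $\gamma(\lambda)=\sum_{l=1}^q\gamma_l\lambda^l$ and define
$$f^\circ(x):=\sum_ct_c\,\gamma(x\cdot e_c).$$
This is the model with weights
$$W^\circ=\sum_{l=1}^q\gamma_l\,3^{l-1}a_l^{-1/2}E_l,\qquad E_l:=\sum_ct_ce_c^{\otimes l}.$$
At $\lambda x_i+\bar\lambda x_j$ it equals $\gamma(\lambda)y_i+\gamma(\bar\lambda)y_j$ if the clusters differ, and $\gamma(1)y_i=y_i$ if they agree. It therefore has zero loss.

Let $\mathcal V$ be the closed span of $\Phi(\lambda x_i+\bar\lambda x_j)$ over all $i,j$ and all $\lambda\in[0,1]$. The policy has full support and $\Phi$ is continuous, so the minimizers of (1) form the set $W^\circ+\mathcal V^\perp$. The trained weight vector $W$ is thus the orthogonal projection of $W^\circ$ onto $\mathcal V$.

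**Step 2: $\|W-W^\circ\|\le C$.** It suffices to show that each $E_l$, for $1\le l\le q$, is within distance $C$ of $\mathcal V$. Consider
$$H(\lambda):=k\,\mathbb E\big[y_I\,\Phi(\lambda x_I+\bar\lambda x_J)\big].$$
This vector lies in $\mathcal V$ for $\lambda\in[0,1]$. It is analytic for complex $|\lambda|<1/10$, since the argument of $\Phi$ then has norm at most $1.2\sqrt2<3$. Its Taylor coefficients $H_l$ at zero are limits of one-sided divided differences, so they also lie in $\mathcal V$.

Expand the degree-$n$ block of $H$ into $2^n$ tensor products. A product with $p$ factors $x_I$ has coefficient $\sqrt{a_n}\,3^{1-n}\lambda^p\bar\lambda^{n-p}$. Up to a permutation of its factors, it equals
$$k\,\mathbb E[y_Ix_I^{\otimes p}]\otimes\mathbb E[x_J^{\otimes(n-p)}].\tag{13}$$
For $p=0$ this vanishes. For $p=n$ it equals $\widehat E_n:=m^{-1}\sum_iy_ix_i^{\otimes n}$.

For any $p\ge1$, both $\|\mathbb E[y_Ix_I^{\otimes p}]\|^2$ and $\|\mathbb E[x_I^{\otimes p}]\|^2$ are at most
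$$\mathbb E|x_I\cdot x_J|^p\le2^p/k+\eta^p\le2^{p+1}/k.$$
Hence (13) has norm at most $2^{n/2+1}$ when $0<p<n$.

Now extract the coefficient of $\lambda^l$. Using $\sum_p\binom np\binom{n-p}{l-p}=2^l\binom nl$, we obtain
$$\big\|H_l-\sqrt{a_l}\,3^{1-l}\widehat E_l\big\|^2\le\sum_{n\ge l}a_n9^{1-n}\,2^{n+2}\,4^l\binom nl^2\le C.$$
Finally,
$$\|\widehat E_l-E_l\|^2=\frac1{m^2}\sum_{i,j}y_iy_j\Big((x_i\cdot x_j)^l-\mathbf 1_{c(i)=c(j)}\Big)\le C\Big(\frac km+k\eta+k^2\eta\Big)\le C.$$
The three terms come from equal indices, distinct indices in one cluster, and indices in different clusters. This completes the step.

**Step 3: the radius.** Let $u=f_W-f^\circ$. Its weights have norm at most $C$, and it vanishes at every training point. Its degree-zero part $u_0$ is constant. By (4) and Lemma 2(b),
$$u_0^2=\mathbb E\,u_{\ge1}(x_I)^2\le C/k.$$
Applying Lemma 2(b) to $X$ now gives $\mathbb E\,u(X)^2\le C/k$. Thus $|u(X)|\le1/2$ with probability at least $1-C/k$.

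On the ball of radius $5/2$ we have $\|x^{\otimes n}-z^{\otimes n}\|\le n(5/2)^{n-1}\|x-z\|$. Hence $\Phi$ and $u$ are $C$-Lipschitz there.

For $\|\delta\|\le1$, use $\gamma(1+s)=1+O(|s|)$ in the coordinate of the test cluster and $\gamma(s)=\gamma'(0)s+O(s^2)$ in the others. With $\Gamma:=\gamma'(0)\sqrt k\ge0$, this gives
$$f^\circ(X+\delta)=Y+\Gamma\,v\cdot\delta+O(\|\delta\|).$$
So there is a constant $C_0$ such that, on the event $|u(X)|\le1/2$,
$$\big|Yf_W(X+\delta)-1-\Gamma Y\,v\cdot\delta\big|\le\tfrac12+C_0\|\delta\|\qquad\text{for all }\|\delta\|\le1.$$
The prediction is correct whenever $(\Gamma+C_0)\|\delta\|<1/2$. This proves the first assertion.

If $\Gamma\ge2C_0+4$, take $\delta=-4Yv/\Gamma$. Then $\|\delta\|\le\min\{1,8r_\gamma\}$ and
$$Yf_W(X+\delta)\le1-4+\tfrac12+2<0.$$
For $C_2$ large, the condition $C_2r_\gamma\le1$ implies $\Gamma\ge2C_0+4$. This proves the second assertion. ∎
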